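# A Short Proof of the Convergence Rate of Finite Sample Estimators of the Area Under the Risk Coverage Curve (AURC)

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the risk-coverage curve (AURC) summarizes the performance of a classifier that may abstain. Zhou et al. (2025) state that two plug-in estimators of the population AURC converge at rate $\mathcal O(\sqrt{\ln(n)/n})$. We derive this rate from the variance of a sample mean and the Cauchy–Schwarz inequality, without special functions or the distribution of order statistics. The proof gives an explicit mean squared error (MSE) bound for every $n$, allows tied confidence scores in the empirical AURC, and removes the logarithm for bounded losses. The published hypothesis needs a correction: we show that a square-integrable loss alone does not guarantee the rate. Our bound also asks that the squared loss have finite AURC, which is less than the original argument tacitly requires. Finally, we characterize the square-integrable losses for which the rate holds in probability.

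## 1 Introduction

A selective classifier predicts only when a confidence score function (CSF) reaches a threshold (El-Yaniv and Wiener, 2010; Geifman and El-Yaniv, 2017). The AURC averages the resulting risk over thresholds (Geifman et al., 2019). Since it is computed on a finite test set, one needs to know how far it lies from its population value.

Zhou et al. (2025) write the population AURC as a reweighted risk $\mathbb E[\alpha\ell]$ and estimate the weight $\alpha$ from ranks in two ways. Their main result, Proposition 3.6, states that both estimators converge at rate $\mathcal O(\sqrt{\ln(n)/n})$ if $\mathbb E[\ell^2]<\infty$. The proof starts from a closed form for $\alpha$ and the Beta law of uniform order statistics. It evaluates two logarithmic Beta integrals, bounds the trigamma function, and sums the errors of the individual weights.

Its last step applies the Monte Carlo rate $n^{-1/2}$ to the average of the $\alpha_i\ell_i$. That step requires $\mathbb E[\alpha^2\ell^2]<\infty$, which does not follow from the hypothesis because $\alpha$ is unbounded. **The statement as printed is in fact false**, even for the cross-entropy loss (Prop. 4.1).

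We give a proof that never compares an estimated weight with its population value. The empirical AURC is an average of $n$ selective risks. A selective risk computed from $k$ accepted points is a sample mean, with squared error of order $1/k$, and the sum of these reciprocals is the logarithm in the rate. This proves the rate for both estimators whenever $\mathbb E[(1+\alpha)\ell^2]<\infty$ (Prop. 3.1). Since $2\alpha\le1+\alpha^2$, this includes every case covered by the original argument. The proof uses no auxiliary lemma.

The remaining results are not needed for that proof. They show that the logarithm disappears for bounded losses (Prop. 3.2), and that neither the rate nor the power of $1+\alpha$ in Prop. 3.1 can be improved (Prop. 4.1). Under the printed hypothesis alone, we obtain the optimal rate $\ln(n)/\sqrt n$ and a necessary and sufficient condition for the printed rate (Prop. 4.2).

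## 2 Related Work

**Evaluation Metrics**: The population AURC, the two estimators and the target rate are taken from Zhou et al. (2025), the closest work to ours. Franc et al. (2023) describe the empirical AURC as a mean of empirical selective risks. Treating the accepted points as an i.i.d. sample from the conditional distribution is a standard device, which Geifman and El-Yaniv (2017) use to bound the risk at individual thresholds. We apply it at all $n$ sample thresholds and combine the errors with one weighted Cauchy–Schwarz inequality.

**Rank-weighted averages**: The weights of the empirical AURC are the scores of Savage (1956). The representation of exponential order statistics by Rényi (1953) would shorten the computation of their errors. That route still needs the closed form of $\alpha$, a CSF without ties, and a separate treatment of the average of the $\alpha_i\ell_i$.

Gribkova and Zitikis (2017) prove a central limit theorem for a class of statistics containing the second estimator. Yadlowsky et al. (2021) and Guan (2026) prove one for the AUTOC, a centered analogue of the AURC for treatment effects. The rate $n^{-1/2}$ is therefore known in regular cases. These results rely on the asymptotic theory of $L$-statistics and impose variation conditions on the regression function. Our bounds hold for every $n$ and need no such condition.

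## 3 Estimating the Performance of Selective Classifiers

### 3.1 Problem Setting

Fix a classifier $f$, a real-valued CSF and a loss function. For $(x,y)\sim \mathrm P$, write $g=g(x)$ and $\ell=\ell(f(x),y)$. Any measurable real function of $(x,y)$ may serve as $\ell$, and we always assume $\mathbb E[\ell^2]<\infty$. The sample $(x_1,y_1),\dots,(x_n,y_n)$ is i.i.d. from $\mathrm P$, with scores $g_i$ and losses $\ell_i$. We set $\|X\|=(\mathbb E[X^2])^{1/2}$ and $H_n=\sum_{m=1}^n1/m\le1+\ln n$.

### 3.2 Population AURC

At threshold $\tau$, the coverage, the selective risk and the selective risk of the squared loss are

$$\phi(\tau)=\Pr(g\ge\tau),\qquad R(\tau)=\mathbb E[\ell\mid g\ge\tau],\qquad Q(\tau)=\mathbb E[\ell^2\mid g\ge\tau].$$

Let $\tilde g$ be an independent copy of $g$, so that $\phi(\tilde g)>0$ almost surely. The population AURC and its weight function are defined by

$$\mathrm{AURC}_p=\mathbb E[R(\tilde g)],\qquad \alpha(x)=\mathbb E_{\tilde g}\!\left[\frac{\mathbb I[g(x)\ge\tilde g]}{\phi(\tilde g)}\right].$$

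Exchanging the expectations gives $\mathrm{AURC}_p=\mathbb E[\alpha\ell]$ whenever $\alpha\ell$ is integrable. In the same way,

$$M^2:=\mathbb E[\ell^2]+\mathbb E[Q(\tilde g)]=\mathbb E[(1+\alpha)\ell^2].$$

Thus $M^2$ is the risk of the squared loss plus its AURC.

### 3.3 Plug-in Estimators of AURC

Let $S_j=\{i:g_i\ge g_j\}$ be the set accepted at threshold $g_j$, and let $k_j=|S_j|$. The empirical AURC is

$$\hat A=\frac1n\sum_{j=1}^n\hat R_j,\qquad \hat R_j=\frac1{k_j}\sum_{i\in S_j}\ell_i .$$

This definition allows ties. If $g$ has no atoms, as Zhou et al. implicitly assume, then $g_i$ almost surely has ascending rank $r_i=n+1-k_i$. Collecting the coefficient of each $\ell_i$ shows that $\hat A$ is their first plug-in estimator:

$$\hat A=\frac1n\sum_{i=1}^n\hat\alpha_i\ell_i,\qquad \hat\alpha_i=H_n-H_{n-r_i}=\sum_{m=k_i}^n\frac1m. \tag{1}$$

Their second estimator is

$$\hat A'=\frac1n\sum_{i=1}^n\hat\alpha'_i\ell_i,\qquad \hat\alpha'_i=-\ln\Big(1-\frac{r_i}{n+1}\Big)=\sum_{m=k_i}^n\ln\Big(1+\frac1m\Big). \tag{2}$$

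Since $\hat A'$ is defined through ranks, statements about it assume that $g$ has no atoms.

### 3.4 Statistical Properties

**Proposition 3.1 (Convergence rate of $\hat A$ and $\hat A'$).** *Suppose $M<\infty$, and let $T$ be $\hat A$ or $\hat A'$. For every $n\ge1$,*

$$\|T-\mathrm{AURC}_p\|\le4M\sqrt{H_n/n}.$$

*In particular, both estimators converge at rate $\mathcal O(\sqrt{\ln(n)/n})$ in root mean square and in probability.*

*Proof.* Put $R_j=R(g_j)$, $Q_j=Q(g_j)$ and $e_j=\hat R_j-R_j$. Then

$$\hat A-\mathrm{AURC}_p=\frac1n\sum_j e_j+\frac1n\sum_j(R_j-\mathbb E[R_j]). \tag{3}$$

The $R_j$ are i.i.d. and $R_j^2\le Q_j$, so the second average has norm at most $M/\sqrt n$.

For the first average, fix $j$ and condition on $(x_j,y_j)$ and $S_j$. This constrains each of the other points separately, by requiring $g_i\ge g_j$ or $g_i<g_j$. The other $k_j-1$ accepted losses are therefore i.i.d. with mean $R_j$ and variance $Q_j-R_j^2$. Since $k_je_j=\sum_{i\in S_j}(\ell_i-R_j)$, we obtain

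$$\mathbb E\big[k_je_j^2\mid x_j,y_j,S_j\big]=\frac{(\ell_j-R_j)^2+(k_j-1)(Q_j-R_j^2)}{k_j}\le2(\ell_j^2+Q_j). \tag{4}$$

The $m$th largest threshold accepts at least $m$ points, so $\sum_j1/k_j\le H_n$ for every sample. By Cauchy–Schwarz and Eq. (4),

$$\Big\|\frac1n\sum_je_j\Big\|^2\le\frac1{n^2}\,\mathbb E\Big[\Big(\sum_j\frac1{k_j}\Big)\Big(\sum_jk_je_j^2\Big)\Big]\le\frac{2M^2H_n}{n}.$$

Hence $\|\hat A-\mathrm{AURC}_p\|\le(1+\sqrt2)M\sqrt{H_n/n}$.

For $\hat A'$, insert $\frac1{m+1}\le\ln(1+\frac1m)\le\frac1m$ into Eqs. (1) and (2). Telescoping gives $0\le\hat\alpha_i-\hat\alpha'_i\le1/k_i$. Since $\sum_ik_i^{-2}\le2$, Cauchy–Schwarz yields

$$\|\hat A-\hat A'\|^2\le\frac{2\,\mathbb E[\ell^2]}n. \tag{5}$$

The claim follows because $1+2\sqrt2<4$. ∎

The same computation removes the logarithm for bounded losses, including the 0/1 loss.

**Proposition 3.2 (MSE for bounded losses).** *If $0\le\ell\le1$ and $T$ is $\hat A$ or $\hat A'$, then $\|T-\mathrm{AURC}_p\|\le4/\sqrt n$.*

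*Proof.* The middle expression in Eq. (4) is now at most $1$, so $\mathbb E[k_j^{1/2}e_j^2]\le\mathbb E[k_j^{-1/2}]$. Every sample satisfies $\sum_jk_j^{-1/2}\le2\sqrt n$. Therefore

$$\Big\|\sum_je_j\Big\|^2\le\mathbb E\Big[\Big(\sum_jk_j^{-1/2}\Big)\Big(\sum_jk_j^{1/2}e_j^2\Big)\Big]\le2\sqrt n\;\mathbb E\Big[\sum_jk_j^{-1/2}\Big]\le4n.$$

As $\operatorname{Var}(R_j)\le1/4$, Eqs. (3) and (5) give the constant $2+\frac12+\sqrt2<4$. ∎

## 4 Square-Integrable Losses

We now examine the hypothesis $\mathbb E[\ell^2]<\infty$ on its own. Throughout this section $g$ has no atoms, so $u=\phi(g)$ is uniform on $(0,1)$. Up to a null set, $\tilde g\le g$ is equivalent to $\phi(\tilde g)\ge u$. This recovers the closed form of Zhou et al. (2025, Proposition 3.1):

$$\alpha=\int_u^1\frac{dv}v=-\ln u. \tag{6}$$

In particular $\mathbb E[\alpha^2]=2$, so $\alpha\ell$ is integrable.

**A counterexample.** The most confident sample point has weight about $\ln n$, and square-integrability allows its loss to be nearly $\sqrt n$. A single label can then move either estimator by nearly $\ln(n)/\sqrt n$.

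**Proposition 4.1 (Lower bound for $\hat A$ and $\hat A'$).** *Let $0\le q\le1$, and let $\varepsilon_n>0$ tend to zero. There is a binary classification problem, with cross-entropy loss and maximum softmax probability as an atomless CSF, such that $\mathbb E[(1+\alpha)^q\ell^2]<\infty$ and*

$$\Pr\Big(|T-\mathrm{AURC}_p|\ge\varepsilon_n\frac{(\ln n)^{1-q/2}}{\sqrt n}\Big)\ge0.3$$

*for infinitely many $n$, both for $T=\hat A$ and for $T=\hat A'$.*

*Proof.* Choose an infinite set $\mathcal N$ of integers $n\ge3$ with $\sum_{n\in\mathcal N}\varepsilon_n<\infty$. Let $x$ be uniform on $(0,1)$, and let the label be an independent fair coin. The classifier has logits $(z(x),0)$, where

$$z(x)=1-x+\sum_{n\in\mathcal N}b_n\,\mathbb I[x\le1/n],\qquad b_n=\frac{2\varepsilon_n\sqrt n}{(\ln n)^{q/2}}.$$

The function $z$ is finite, positive and strictly decreasing. So the CSF $g=1/(1+e^{-z})$ is strictly decreasing in $x$, which gives $u=x$ and $\alpha=-\ln x$. The two possible losses at $x$ are $\ln(1+e^{-z})$ and $z+\ln(1+e^{-z})$. They differ by $z$, and both lie in $[0,1+z]$.

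The mean of $1+\alpha$ given $x\le1/n$ is $2+\ln n\le3\ln n$. By Jensen's inequality,

$$\mathbb E\big[(1+\alpha)^q\,\mathbb I[x\le1/n]\big]\le\frac{3(\ln n)^q}n.$$

Also $\mathbb E[(1+\alpha)^q]\le2$. The triangle inequality now verifies the moment condition:

$$\big\|(1+\alpha)^{q/2}\ell\big\|\le2\sqrt2+2\sqrt3\sum_{n\in\mathcal N}\varepsilon_n<\infty.$$

Take a sample of size $n\in\mathcal N$. With probability $1-(1-1/n)^n>0.6$, its smallest input is at most $1/n$. That point has weight $H_n$ in $\hat A$ and $\ln(n+1)$ in $\hat A'$. On this event, condition on all inputs and all other labels. The remaining label gives two equally likely values of $T$ that differ by at least $b_n\ln(n)/n$. One of them is at distance at least $b_n\ln(n)/(2n)$ from $\mathrm{AURC}_p$, as required. ∎

Take $q=0$ and $\varepsilon_n=(\ln n)^{-1/4}$. The loss is square-integrable, yet for infinitely many $n$ the error is at least $(\ln n)^{3/4}/\sqrt n$ with probability at least $0.3$. Thus Proposition 3.6 of Zhou et al. fails in probability, and hence also in mean, in mean square and almost surely.

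More generally, the choice $\varepsilon_n=(\ln n)^{-(1-q)/4}$ shows that no power $q<1$ of $1+\alpha$ suffices in Prop. 3.1. The case $q=1$ shows that the rate in Prop. 3.1 is optimal for these estimators.

**Rates under the printed hypothesis.** Write $\alpha_i=\alpha(x_i)$, and let

$$B_n=\frac1n\sum_{i=1}^n\alpha_i\ell_i-\mathbb E[\alpha\ell]$$

be the error of the i.i.d. average that uses the true weights.

**Proposition 4.2 (Convergence rate for square-integrable losses).** *Suppose that $g$ has no atoms and $\mathbb E[\ell^2]<\infty$. Let $T$ be $\hat A$ or $\hat A'$. Then:*

*(a) $T-\mathrm{AURC}_p=\mathcal O_P(\ln(n)/\sqrt n)$.*

*(b) $T-\mathrm{AURC}_p=B_n+\mathcal O_P(\sqrt{\ln(n)/n})$. Hence $T$ converges at rate $\sqrt{\ln(n)/n}$ in probability if and only if $B_n$ does.*

The proof is in Appendix A.1. Part (a) is optimal by Prop. 4.1 with $q=0$. By part (b), the printed rate fails exactly when it would also fail with the true weights.

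## 5 Conclusion and Future Work

Viewing the empirical AURC as an average of sample means reduces its convergence rate to one conditional variance identity and the Cauchy–Schwarz inequality. For both plug-in estimators, the root MSE is $\mathcal O(\sqrt{\ln(n)/n})$ when the squared loss has finite risk and finite AURC, and $\mathcal O(n^{-1/2})$ when the loss is bounded. Square-integrability alone guarantees only $\mathcal O_P(\ln(n)/\sqrt n)$. All of these results concern a fixed classifier. Bounds that hold uniformly over a model class would be needed to analyze training with the AURC as the objective.

## Impact Statement

This work is theoretical. It shows that, with an unbounded loss, a few highly confident mistakes can make a reported AURC less accurate than the previously stated guarantee suggests.

## A Appendix

### A.1 Additional Proofs

*Proof of Proposition 4.2.* Let $n\ge2$ and $u_i=\phi(g_i)$. By the union bound, the event $\mathcal E_n=\{\min_iu_i\ge n^{-2}\}$ has probability at least $1-1/n$.

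(a) Replace $\ell$ by $\ell\,\mathbb I[u\ge n^{-2}]$. This leaves $T$ unchanged on $\mathcal E_n$. By Eq. (6) and Cauchy–Schwarz, it changes $\mathrm{AURC}_p$ by at most

$$\|\ell\|\Big(\int_0^{n^{-2}}(\ln v)^2\,dv\Big)^{1/2}=\mathcal O\Big(\frac{\ln n}n\Big).$$

The truncated loss has $M^2\le(1+2\ln n)\,\mathbb E[\ell^2]$. Applying Prop. 3.1 to it, followed by Markov's inequality, proves the claim.

(b) Given $u_i$, the count $k_i-1$ has law $\mathrm{Bin}(n-1,u_i)$. The standard binomial computations give

$$\mathbb E[k_i\mid u_i]=1+(n-1)u_i,\qquad \mathbb E[1/k_i\mid u_i]=\int_0^1(1-u_i+u_it)^{n-1}\,dt\le\frac1{nu_i}.$$

Put $d_i=\hat\alpha'_i-\alpha_i=\ln\big((n+1)u_i/k_i\big)$. Since $d^2\le e^d+e^{-d}-2$ for all real $d$,

$$\mathbb E[d_i^2\mid u_i]\le\frac{n+1}n+\frac{1+(n-1)u_i}{(n+1)u_i}-2=\frac1n-\frac2{n+1}+\frac1{(n+1)u_i}\le\frac1{nu_i}.$$

Let $w_i$ be the weight used by $T$. Because $0\le\hat\alpha_i-\hat\alpha'_i\le1/k_i$, both choices satisfy $(w_i-\alpha_i)^2\le2d_i^2+2/k_i$. Hence $\mathbb E[(w_i-\alpha_i)^2\mid u_i]\le4/(nu_i)$.

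Finally, $T-\mathrm{AURC}_p-B_n=\frac1n\sum_i(w_i-\alpha_i)\ell_i$. Applying Cauchy–Schwarz to each summand gives

$$\mathbb E\big[\,|T-\mathrm{AURC}_p-B_n|\;\mathbb I[\mathcal E_n]\,\big]\le\|\ell\|\Big(\int_{n^{-2}}^1\frac{4\,dv}{nv}\Big)^{1/2}=\|\ell\|\sqrt{\frac{8\ln n}n}.$$

Markov's inequality and $\Pr(\mathcal E_n)\to1$ complete the proof. ∎
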